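# F-LITE from One Sign Change: A Short Proof of Its Variational Principle and Almost-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

F-LITE (Menet et al., 2025a) estimates how likely each entry of a Gaussian vector is to be the largest. Its main guarantee is that it maximizes an entropy-regularized upper confidence bound over the probability simplex and can be computed in almost-linear time. We give a short, self-contained proof. After a change of variables, the objective is a constant plus a sum of integrals whose integrands each change sign once, so its maximizer can be read off. Concavity, boundary analysis and first-order optimality conditions are not needed. The same inequality upgrades the guarantee for binary search from entrywise error to total variation, with the same order of running time. The argument also yields the closed form of VAPOR.

## 1 INTRODUCTION

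Agents in Bayesian optimization, bandits and reinforcement learning must act before they know which action is best. Their belief about the best action is a distribution, the *probability of maximality* (PoM). Thompson sampling draws from it (Thompson, 1933), and Entropy Search tries to concentrate it (Hennig and Schuler, 2012). Because PoM is expensive to compute, Menet et al. (2025a) proposed F-LITE. This estimator reports the probability that each reward exceeds a common threshold, chosen so that the probabilities sum to one.

For instance, with two Gaussian rewards F-LITE assigns the first one probability $\Phi((\mu_1-\mu_2)/(\sigma_1+\sigma_2))$. With more rewards, the threshold is found by binary search. The theory announced in the abstract of Menet et al. (2025a) has two parts: F-LITE solves an entropy-regularized upper confidence bound (UCB) problem (their Proposition 4), and the search takes almost-linear time (their Proposition 2). We treat the two together as the main theorem.

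The original proof of the first part computes a Hessian, excludes maximizers on the boundary of the simplex, and solves the Lagrange equations. The proof of the second part passes through three lemmas, one of which derives the asymptotics of $\Phi^{-1}$.

The closest earlier work is on the *marginal distribution model* of discrete choice (Natarajan et al., 2009; Mishra et al., 2014), whose Gaussian case is F-LITE. There, the threshold form comes from strict concavity and the Karush–Kuhn–Tucker (KKT) conditions; see Ruan et al. (2022, Section 2.2). Taşkesen et al. (2021) derive the model's variational formula through conditional value-at-risk, and Li et al. (2024) compute its probabilities by bisection.

The Lagrange and KKT arguments start from a maximizer and work to obtain a threshold. We start from the threshold, which the intermediate value theorem supplies, and compare its distribution directly with every other one. The ideas behind this are classical: the sufficiency principle of Everett (1963), and the subtraction of a common threshold as in Lai and Robbins (1976). We need neither as a cited result. Our contributions are:

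- We prove the variational principle, including uniqueness, from the sign of one integrand (Proposition 1).
- We prove the running-time bound without auxiliary lemmas (Proposition 2), and strengthen it to total variation (Proposition 3).
- We obtain the closed form of VAPOR by the same argument (Proposition 4).

| Step | Menet et al. (2025a) | KKT argument | This paper |
|---|---|---|---|
| Global optimality and uniqueness | negative definite Hessian | strict concavity | sign of $c-z$ |
| Boundary of the simplex | diverging derivatives | complementary slackness | no separate case |
| Source of the threshold | Lagrange's theorem | KKT theorem | intermediate value theorem |

*Table 1: Ingredients of the proofs of the variational principle.*

## 2 PRELIMINARIES

Let $F$ be a Gaussian vector indexed by a set $\mathcal X$ of size $n\ge2$, with means $\mu_x$ and standard deviations $\sigma_x>0$. Correlations are arbitrary. Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, extended continuously to $[-\infty,\infty]$. Then $\Phi$ is a bijection from $[-\infty,\infty]$ onto $[0,1]$.

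For $\kappa\in\mathbb R$, put

$$
c_x(\kappa):=\frac{\mu_x-\kappa}{\sigma_x},\qquad
q_x(\kappa):=\Phi(c_x(\kappa))=\mathbb P[F_x\ge\kappa],\qquad
s(\kappa):=\sum_x q_x(\kappa).
$$

The function $s$ is continuous and decreases strictly from $n$ to $0$. Hence exactly one $\kappa^*$ satisfies $s(\kappa^*)=1$. **F-LITE** is the probability vector $q:=q(\kappa^*)$.

The entropy-regularized UCB objective is built from the quasi-surprisal $\tilde I(\rho):=\frac12\big(\phi(\Phi^{-1}(\rho))/\rho\big)^2$. For a probability vector $p$ it is

$$
\mathcal W(p):=\sum_x p_x\Big(\mu_x+\sqrt{2\tilde I(p_x)}\,\sigma_x\Big)
=\sum_x\Big(\mu_xp_x+\sigma_x\,\phi(\Phi^{-1}(p_x))\Big). \tag{1}
$$

The second expression also gives the value when some $p_x=0$.

Following Menet et al. (2025a), asymptotic notation treats $\mu_{\max}-\mu_{\min}$, $\sigma_{\min}$ and $\sigma_{\max}$ as constants, and evaluations of $\Phi$ and $\Phi^{-1}$ have unit cost. Errors are measured against the exact estimator $q$, which in general differs from the true PoM.

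## 3 F-LITE FROM ONE SIGN CHANGE

The variational principle rests on two identities, which we derive here. Appendix A contains the proofs of all propositions.

**First step.** Since $\phi'(z)=-z\phi(z)$, for all $c\in\mathbb R$ and $t\in[-\infty,\infty]$ we have

$$
c\,\Phi(t)+\phi(t)=\int_{-\infty}^{t}(c-z)\,\phi(z)\,dz .
$$

The integrand is positive for $z<c$ and negative for $z>c$. Therefore

$$
c\,\Phi(t)+\phi(t)\le c\,\Phi(c)+\phi(c),\qquad\text{with equality only if } t=c. \tag{2}
$$

**Second step.** Write a probability vector $p$ as $p_x=\Phi(t_x)$ with $t_x\in[-\infty,\infty]$, and abbreviate $c_x:=c_x(\kappa^*)$. Substituting $\mu_x=\kappa^*+\sigma_xc_x$ into (1) and using $\sum_xp_x=1$ gives

$$
\mathcal W(p)=\kappa^*+\sum_x\sigma_x\big(c_x\Phi(t_x)+\phi(t_x)\big). \tag{3}
$$

Each summand is largest at $t_x=c_x$, and this choice is F-LITE.

**Proposition 1 (Variational principle).** *F-LITE is the unique maximizer of $\mathcal W$ on the probability simplex.*

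### 3.1 Almost-Linear Time

Algorithm 1 is the binary search of Menet et al. (2025a), written with a step count $k$. Their version stops once $\max_x\big(q_x(\ell)-q_x(u)\big)<\epsilon$, and our analysis covers that rule too.

> **Algorithm 1: F-LITE**
>
> **Input:** $\mu,\sigma,k$.
>
> 1. Set $a\gets-\Phi^{-1}(1/n)$, $\ \ell\gets\mu_{\min}+a\sigma_{\min}$ and $u\gets\mu_{\max}+a\sigma_{\max}$.
> 2. Repeat $k$ times: let $m\gets(\ell+u)/2$. If $s(m)>1$, set $\ell\gets m$. Otherwise set $u\gets m$.
> 3. Let $r\gets\frac12\big(q(\ell)+q(u)\big)$ and return $\hat q:=r/\sum_x r_x$.

Denote the width of the initial window by

$$
w:=\mu_{\max}-\mu_{\min}+a(\sigma_{\max}-\sigma_{\min}).
$$

**Informal Proposition 2 (stated precisely in Appendix A).** *The initial window contains $\kappa^*$ and has width $O(\sqrt{\log n})$. After $O(\log(\log(n)/\epsilon))$ steps of cost $O(n)$ each, every $q_x$ is known to within $\epsilon$.*

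### 3.2 Accuracy in Total Variation

The entries of $q$ average $1/n$, so a small entrywise error says little about the distribution as a whole. Summing the entrywise bounds guarantees total variation error $\epsilon$ only after about $\log(n/\epsilon)$ steps. Inequality (2) controls the slopes of all entries together and avoids this loss.

**Proposition 3 (Total variation).** *After $k$ steps, the output of Algorithm 1 satisfies*

$$
d_{TV}(\hat q,q):=\tfrac12\|\hat q-q\|_1\le\frac{4w\sqrt{2\ln n}}{2^k\,\sigma_{\min}} .
$$

*Thus $O(n\log(\log(n)/\epsilon))$ operations suffice for total variation error $\epsilon$.*

## 4 LANDSCAPE OF THRESHOLD ESTIMATORS

The two steps above also show how F-LITE relates to several known constructions.

**Expected improvement.** For $c=c_x$, the right side of (2) is $\mathbb E[(F_x-\kappa^*)^+]/\sigma_x$, the scaled expected improvement over $\kappa^*$. So (3) gives

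$$
\mathcal W(q)=\kappa^*+\sum_x\mathbb E[(F_x-\kappa^*)^+].
$$

This is the upper bound of Lai and Robbins (1976) on $\mathbb E[\max_xF_x]$. In the language of convex analysis, (2) is the Fenchel–Young inequality for expected improvement.

**Marginal distribution model.** The argument stays equally short beyond the Gaussian case. Suppose each $F_x$ is integrable, with a continuous and strictly increasing distribution function. Define $Q_x$ by $\mathbb P[F_x\ge Q_x(\rho)]=\rho$, and choose $\kappa^*$ with $\sum_x\mathbb P[F_x\ge\kappa^*]=1$. On the simplex, the objective of Natarajan et al. (2009) is

$$
\sum_x\int_0^{p_x}Q_x(\rho)\,d\rho=\kappa^*+\sum_x\int_0^{p_x}\big(Q_x(\rho)-\kappa^*\big)\,d\rho .
$$

The integrand on the right turns from positive to negative at $\rho=\mathbb P[F_x\ge\kappa^*]$, so these probabilities form the unique maximizer. For Gaussian marginals this objective is $\mathcal W$.

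**VAPOR.** O'Donoghue and Lattimore (2021) and Tarbouriech et al. (2023) work with the ordinary surprisal and maximize

$$
\mathcal V(p):=\sum_xp_x\Big(\mu_x+\sqrt{2\ln(1/p_x)}\,\sigma_x\Big),
$$

where summands with $p_x=0$ vanish. Menet et al. (2025a, Proposition 5) found the maximizer by Lagrange's method. Later work expresses the optimality gap as a Bregman divergence (Menet et al., 2025b) and places VAPOR and F-LITE in one family of samplers (Petriconi et al., 2026). Our argument recovers the maximizer once we substitute $p_x=e^{-y_x^2/2}$ in place of $p_x=\Phi(t_x)$.

**Proposition 4 (Closed form of VAPOR).** *Let $v(c):=\exp\big(-(\sqrt{c^2+4}-c)^2/8\big)$. There is a unique $\nu^*$ for which the numbers $v_x:=v(c_x(\nu^*))$ sum to one, and they form the unique maximizer of $\mathcal V$ on the probability simplex. Binary search finds them all with error below $\epsilon$ in $O(\log(\sqrt{\log n}/\epsilon))$ steps.*

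## 5 FUTURE WORK

**Distance to the true PoM.** Our bounds concern the computation of F-LITE. It would be useful to bound its bias as well, in terms of the correlations of $F$.

**A-LITE.** Menet et al. (2025a) also propose a variant based on quartile matching, which we have not treated. We do not know whether it satisfies a comparable variational principle.

## 6 CONCLUSION

Once the normalizing threshold is subtracted, the entropy-regularized UCB objective splits into integrals that can be maximized separately. Their maximizers already sum to one, and they are F-LITE. The same reasoning solves VAPOR, and the underlying inequality shows that F-LITE converges in total variation in almost-linear time.

## References

Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417.

Hennig, P. and Schuler, C. J. (2012). Entropy search for information-efficient global optimization. *Journal of Machine Learning Research*, 13:1809–1837.

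Lai, T. L. and Robbins, H. (1976). Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288.

Li, M., Kuhn, D., and Taşkesen, B. (2024). Optimism in the face of ambiguity principle for multi-armed bandits. arXiv:2409.20440.

Menet, N., Hübotter, J., Kassraie, P., and Krause, A. (2025a). LITE: Efficiently estimating Gaussian probability of maximality. *AISTATS*. arXiv:2501.13535.

Menet, N., Terzić, A., Hersche, M., Krause, A., and Rahimi, A. (2025b). Thompson sampling via fine-tuning of LLMs. arXiv:2510.13328.

Mishra, V. K., Natarajan, K., Padmanabhan, D., Teo, C.-P., and Li, X. (2014). On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6):1511–1531.

Natarajan, K., Song, M., and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. *Management Science*, 55(3):453–469.

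O'Donoghue, B. and Lattimore, T. (2021). Variational Bayesian optimistic sampling. *NeurIPS*.

Petriconi, M., Menet, N., and Vernade, C. (2026). Learning from a bandit learner. arXiv:2610.26103.

Ruan, Y., Li, X., Murthy, K., and Natarajan, K. (2022). A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115.

Tarbouriech, J., Lattimore, T., and O'Donoghue, B. (2023). Probabilistic inference in reinforcement learning done right. *NeurIPS*.

Taşkesen, B., Shafieezadeh-Abadeh, S., and Kuhn, D. (2021). Semi-discrete optimal transport: Hardness, regularization and numerical solution. arXiv:2103.06263.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294.

## A PROOFS

### A.1 The Main Theorem

**Proposition 1.** *F-LITE is the unique maximizer of $\mathcal W$ on the probability simplex.*

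*Proof.* Let $p_x=\Phi(t_x)$ be a probability vector. Since $q_x=\Phi(c_x)$ is one too, (3) applies to both. By (2),

$$
\mathcal W(p)=\kappa^*+\sum_x\sigma_x\big(c_x\Phi(t_x)+\phi(t_x)\big)
\le\kappa^*+\sum_x\sigma_x\big(c_x\Phi(c_x)+\phi(c_x)\big)=\mathcal W(q).
$$

Equality forces $t_x=c_x$ for every $x$, that is, $p=q$. ∎

**Proposition 2.** *Let $[\ell_k,u_k]$ be the window of Algorithm 1 after $k\ge0$ steps, and let $\kappa^k$ be its midpoint. Then $\kappa^*\in[\ell_k,u_k]$, and for every $x$,*

$$
|q_x(\kappa^k)-q_x|\le\frac{w}{2^{k+1}\sqrt{2\pi}\,\sigma_x},
\qquad
q_x(\ell_k)-q_x(u_k)\le\frac{w}{2^{k}\sqrt{2\pi}\,\sigma_x}. \tag{4}
$$

*Moreover $a=\Theta(\sqrt{\log n})$, so $w=O(\sqrt{\log n})$, and this order is exact if $\sigma_{\max}>\sigma_{\min}$. Both bounds in (4) are below $\epsilon$ once $2^k\ge w/(\sigma_{\min}\epsilon)$. This takes $O(n\log(\log(n)/\epsilon))$ operations and $O(n)$ memory.*

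*Proof.* The decreasing function $q_x(\cdot)$ equals $1/n$ at $\mu_x+a\sigma_x$. This point lies in $[\ell_0,u_0]$ because $a\ge0$. Summing over $x$ gives $s(\ell_0)\ge1\ge s(u_0)$.

Each step preserves these two inequalities and halves the window. Hence $\kappa^*\in[\ell_k,u_k]$ and $u_k-\ell_k=w/2^k$. Since $|q_x'(\kappa)|\le1/(\sqrt{2\pi}\,\sigma_x)$, we obtain (4).

To estimate $a$, note that $1/n=\int_0^\infty\phi(a+z)\,dz$. The integrand is at least $\phi(a+1)$ on $[0,1]$, and at most $e^{-a^2/2}\phi(z)$ on $[0,\infty)$. Thus $\phi(a+1)\le1/n\le e^{-a^2/2}$, or equivalently

$$
a^2\le2\ln n\le(a+1)^2+\ln(2\pi).
$$

Finally, each step evaluates one sum of $n$ terms. ∎

*Remark.* The first bound in (4) implies that of Menet et al. (2025a, Proposition 2), whose numerator is $\mu_{\max}-\mu_{\min}+a\sigma_{\max}\ge w$. The explicit step count printed there drops the factor $\sqrt{2\pi}\,\sigma_x$ from their own error bound. It follows from (4) when $\sqrt{2\pi}\,\sigma_{\min}\ge1$. In general such a factor must be kept, because rescaling $F$ leaves all errors unchanged. The asymptotic claim is unaffected.

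### A.2 Further Propositions

Throughout this part, $b:=\sqrt{2\ln n}>1$.

*Proof of Proposition 3.* Taking $c=-b$ in (2) gives, for every $t$,

$$
\phi(t)\le b\,\Phi(t)+\phi(b)\le b\,\big(\Phi(t)+1/n\big).
$$

Set $t=c_x(\kappa)$ and sum over $x$:

$$
|s'(\kappa)|=\sum_x\frac{\phi(c_x(\kappa))}{\sigma_x}\le\frac{b}{\sigma_{\min}}\big(1+s(\kappa)\big).
$$

So $\ln(1+s)$ is Lipschitz with constant $b/\sigma_{\min}$.

Put $\eta:=bw/(2^k\sigma_{\min})$. We must show $d_{TV}(\hat q,q)\le4\eta$, so we may assume $\eta\le1$. The Lipschitz bound gives $1+s(\ell_k)\le e^\eta\big(1+s(u_k)\big)$. Since $s(u_k)\le1$, it follows that

$$
s(\ell_k)-s(u_k)\le2(e^\eta-1)\le4\eta .
$$

Both $r_x$ and $q_x$ lie between $q_x(u_k)$ and $q_x(\ell_k)$, so $\|r-q\|_1\le4\eta$. Normalization moves $r$ by

$$
\|\hat q-r\|_1=\Big|1-\sum_xr_x\Big|\le\|r-q\|_1 .
$$

The triangle inequality now gives $\frac12\|\hat q-q\|_1\le4\eta$. ∎

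*Proof of Proposition 4.* For $c\in\mathbb R$, consider $(c+y)e^{-y^2/2}$ as a function of $y\in[0,\infty]$, with value $0$ at $\infty$. Its derivative is $(1-cy-y^2)e^{-y^2/2}$. This changes sign once, from positive to negative, at

$$
y(c):=\tfrac12\big(\sqrt{c^2+4}-c\big).
$$

So $y(c)$ is the unique maximizer, and $v(c)=e^{-y(c)^2/2}$.

The map $y(\cdot)$ is the inverse of the decreasing bijection $y\mapsto1/y-y$ from $(0,\infty)$ to $\mathbb R$. Hence $v$ increases continuously and strictly from $0$ to $1$, and $\nu^*$ exists and is unique.

Write a probability vector as $p_x=e^{-y_x^2/2}$ with $y_x\in[0,\infty]$. Then

$$
\mathcal V(p)=\nu^*+\sum_x\sigma_x\big(c_x(\nu^*)+y_x\big)e^{-y_x^2/2}.
$$

Each summand is largest exactly when $p_x=v_x$, and these values sum to one. They therefore form the unique maximizer.

For the search, $|y'(c)|\le1$ and $ye^{-y^2/2}\le1$ show that $v$ is $1$-Lipschitz. Also $v(-a')=1/n$ for $a':=b-1/b\in(0,b)$. The first two paragraphs of the proof of Proposition 2 now apply with $(v,a')$ in place of $(\Phi,a)$, and with Lipschitz constant $1$ in place of $1/\sqrt{2\pi}$. After $k$ steps, every entry has error at most

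$$
\frac{\mu_{\max}-\mu_{\min}+\sqrt{2\ln n}\,(\sigma_{\max}-\sigma_{\min})}{2^{k+1}\,\sigma_{\min}},
$$

which is below $\epsilon$ after $O(\log(\sqrt{\log n}/\epsilon))$ steps. ∎
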